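\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\py}{py}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}
\begin{frontmatter}
\title{A Green--Lazarsfeld Theorem for Real Sums of Squares\\ and Real Factorization of Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U$ be a finite-dimensional space of real polynomials or, more generally, of elements of a formally real field $F\supset\RR$. If $U$ contains the product of two real vector spaces $V_1,V_2\subset F$, each of dimension at least two, we show that every sum of squares of elements of $U$ is a sum of
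$$\dim U-\dim V_1-\dim V_2+3$$
such squares. This is a real counterpart of the Green--Lazarsfeld nonvanishing theorem for syzygies, and it is best possible for all values of $\dim V_1$ and $\dim V_2$. It is the split case of a theorem on spaces of $2\times2$ determinants. As a consequence, a real $n\times n$ matrix polynomial of degree at most $2d$ in $r$ variables that has a real factorization $Q=G^TG$ has one with $n\binom{d+r-1}{r-1}-r+2$ rows, provided $d\ge1$ and $(n,d)\neq(1,1)$. This count is optimal for $r\le2$, and it lowers the published upper bounds for several Pythagoras numbers of forms in four or more variables.
\end{abstract}

\begin{keyword}
Matrix polynomial factorization \sep Sum of squares \sep Pythagoras number \sep Indefinite inner product
\MSC[2020] 47A68 \sep 11E25 \sep 14P05 \sep 46C20
\end{keyword}
\end{frontmatter}

\section{Introduction}

A real symmetric $n\times n$ matrix polynomial $Q(x)$ that is positive semidefinite on the real line can be written as
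$$Q(x)=G(x)^TG(x)$$
with $G(x)$ a real matrix polynomial having $n+1$ rows \cite{BPSV,HS}. When $\det Q\not\equiv0$, Hanselka and Sinn \cite{HS} proved that $n$ rows suffice exactly when $\det Q$ is a square. Gift and Woerdeman \cite{GW} made this criterion constructive, by means of neutral invariant subspaces for an indefinite inner product.

In several variables positivity no longer guarantees a factorization, and one asks how many rows are needed when a factorization exists. For scalar forms of degree $2d$ in $k$ variables the answer is called the Pythagoras number $p(k,2d)$. Hilbert \cite{Hilbert} proved $p(3,4)=3$. Choi, Lam and Reznick \cite{CLR} gave a general upper bound by counting dimensions. Leep derived another from the one-variable theorem (see \cite[Section 1]{Sch}), and in \cite{BSSV} this became a bound for every variety contained in a real rational normal scroll. The bounds obtained from one variable are not always sharp, and they have been improved one family at a time. Scheiderer \cite{Sch} proved $p(3,6)=4$ and $p(4,4)=5$, and conjectured $p(3,2d)=d+1$ for $d\ge2$. Blekherman, Dunbar and Sinn \cite{BDS} confirmed this for $d\le6$, and Zhu, Cui, Wei, Zou and Nie \cite{Zhu} recently proved it for all $d\ge 2$. Biquadratic forms are treated in the recent preprints \cite{Biq,Biq5}.

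Here we prove one inequality that accounts for these values of $p(k,2d)$ and holds in any number of variables. Let $F\supset\RR$ be a formally real field, for instance a field of real rational functions, and let $U\subset F$ be a finite-dimensional real vector space. Write $\py(U)$ for the number of squares needed to represent all sums of squares of elements of $U$. Let $V\subset F^2$ be a finite-dimensional real vector space with $\det(v,w)\in U$ for all $v,w\in V$. We show that, if every one-dimensional $F$-subspace meets $V$ in codimension at least two, then
\begin{equation}\label{det}\tag{$*$}
\py(U)\le\dim U-\dim V+3 .
\end{equation}
For $V=V_1\oplus V_2$ with $V_1V_2\subset U$ and $\dim V_1,\dim V_2\ge2$, this reads
\begin{equation}\label{prod}\tag{$**$}
\py(U)\le\dim U-\dim V_1-\dim V_2+3 .
\end{equation}
The case $\dim V_1=2$ is the scroll bound of \cite[Corollary 2.7]{BSSV}. Taking for $V_1$ and $V_2$ the ternary forms of degrees $1$ and $d-1$ gives the upper bound of \cite{Zhu}. Larger spaces $V_1$ give, for example, $p(4,6)\le9$ and $p(6,4)\le12$, where \cite{Sch} has $11$ and $15$. Inequality \eqref{det} also applies to Grassmannians, whose linear forms contain no such product.

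The number of squares saved in \eqref{prod} is familiar in complex algebraic geometry. Green and Lazarsfeld \cite{GL} proved that a product $V_1V_2$ of linear series forces the linear strand of syzygies to have length at least $\dim V_1+\dim V_2-3$. The extension to Pfaffians and rank two bundles, with $\dim V-3$ in place of this number, can be found in \cite{KS,AN}. The setting of \eqref{det} is borrowed from that work, although the proof uses no syzygy theory. In fact linear syzygies alone do not imply such a bound (Example~\ref{syz}).

We argue by contradiction, starting from the sum of $N$ squares nearest to a sum of squares that needs more. This strategy comes from \cite[Section 3]{BDS}, which refines arguments in \cite{Hilbert,Sch}. Section~\ref{near} develops it in a form that allows an error term in the second order condition. Section~\ref{dets} gathers facts on products and determinants, including the consequence of the one-variable theorem that we need. The main theorem is proved in Section~\ref{main}. The central point is that a general vector of $V$ produces commuting matrices that are symmetric for an indefinite inner product. Since this vector does not respect a splitting $V_1\oplus V_2$, our induction needs \eqref{det} even if one only wants \eqref{prod}. Section~\ref{sharp} gives cases of equality.

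\section{A Nearest Point Problem}\label{near}

In this section we find what must happen if $N$ squares are not enough. Throughout the paper, $F$ is a field containing $\RR$ that is formally real, so that a sum of squares in $F$ vanishes only if every term does. Then $F_\CC=F(i)$ is a field. Subspaces are real and finite-dimensional unless we say otherwise, and $U_\CC=U+iU$. For subspaces $U_1,U_2\subset F$, the span of all products $u_1u_2$ is written $U_1U_2$, and $U^2=UU$.

\begin{defn}
For a subspace $U\subset F$, let $\Sigma_N(U)$ be the set of sums of $N$ squares of elements of $U$, and let $\Sigma(U)=\bigcup_N\Sigma_N(U)$. The \textit{Pythagoras number} $\py(U)$ is the least $N$ with $\Sigma_N(U)=\Sigma(U)$.
\end{defn}

Diagonalizing a Gram matrix shows that $\py(U)\le\dim U$. A linear functional $\ell$ on $U^2$ defines a symmetric bilinear form $\langle u,u'\rangle=\ell(uu')$ on $U$, which we extend complex bilinearly to $U_\CC$. A subspace on which this form vanishes identically is called \textit{neutral}.

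The next result should be compared with \cite[Proposition 3.3]{BDS}, where the hypothesis in (ii) is $\sum f_jg_j=0$.

\begin{prop}\label{nearest}
Let $1\le N<\py(U)$. Then there are a linear functional $\ell$ on $U^2$ and elements $f_1,\dots,f_N$ of the kernel
$$I=\{u\in U:\langle u,u'\rangle=0\text{ for all }u'\in U\}$$
with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The form $\langle\cdot,\cdot\rangle$ is not positive semidefinite.
\item If $g_1,\dots,g_N\in U$ and $\sum f_jg_j\in I^2$, then $\sum\langle g_j,g_j\rangle\ge0$, with equality only if all $g_j$ lie in $I$.
\item The $f_j$ are linearly independent, and $\py(I)\ge N$.
\end{enumerate}
\end{prop}

\begin{proof}
Give $U^2$ a Euclidean inner product $(\cdot,\cdot)$. The homogeneous map $(g_j)\mapsto\sum g_j^2$ vanishes only at the origin, so it is proper. Hence $\Sigma_N(U)$ is a closed semialgebraic set. The convex cone $\Sigma(U)$ spans $U^2$, so it lies in the closure of its interior. Therefore $\Sigma(U)\setminus\Sigma_N(U)$ contains a nonempty open set $\mathcal O$. The function
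$$\delta(h)=\tfrac12\dist(h,\Sigma_N(U))^2$$
is semialgebraic, so after shrinking $\mathcal O$ it is of class $C^2$ on $\mathcal O$ (see \cite{BCR}). For $h\in\mathcal O$ put $\ell_h=-(\nabla\delta(h),\,\cdot\,)$. Shrinking $\mathcal O$ again, we may assume that the form $\ell_h(uu')$ has constant rank. Its kernel is then a $C^1$ function of $h$.

Fix $h\in\mathcal O$, put $\ell=\ell_h$, and let $f=\sum_{j=1}^Nf_j^2$ be a point of $\Sigma_N(U)$ nearest to $h$. We have $\delta(h')\le\frac12\|f-h'\|^2$ with equality at $h'=h$, and so $\ell=(f-h,\,\cdot\,)$. Varying $f_j$ gives $\ell(f_ju)=0$ for all $u\in U$, that is, $f_j\in I$. Thus $\ell(f)=0$ and $\ell(h)=-\|f-h\|^2<0$. Since $h$ is a sum of squares, (i) follows.

Let $D$ be the Hessian of $\delta$ at $h$. Extend $u,u'\in I$ to $C^1$ sections of the kernel and differentiate $\ell_{h'}(u(h')u'(h'))=0$ at $h$ in a direction $\xi$. The terms containing a derivative of $u$ or $u'$ vanish, which leaves $(D\xi,uu')=0$. As $D$ is symmetric,
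\begin{equation}\label{flat}
D\xi=0\qquad\text{for all }\xi\in I^2 .
\end{equation}
Next, the function
$$(\xi,g_1,\dots,g_N)\longmapsto\tfrac12\Big\|\sum(f_j+g_j)^2-h-\xi\Big\|^2-\delta(h+\xi)$$
is nonnegative and vanishes at the origin. Its second order Taylor term,
$$q(\xi,g)=\sum\langle g_j,g_j\rangle+\tfrac12\Big\|2\sum f_jg_j-\xi\Big\|^2-\tfrac12(D\xi,\xi),$$
is therefore positive semidefinite. If $\xi=2\sum f_jg_j$ lies in $I^2$, then \eqref{flat} gives $\sum\langle g_j,g_j\rangle=q(\xi,g)\ge0$. In case of equality, $(\xi,g)$ lies in the kernel of $q$. Pairing it with an arbitrary $(0,g')$ gives $\sum\langle g_j,g_j'\rangle=0$, so all $g_j$ lie in $I$. This proves (ii).

The argument applies to every representation of $f$ by $N$ squares from $U$. If one of them had $f_N=0$, then (ii) with $g=(0,\dots,0,u)$ would contradict (i). Hence $f\notin\Sigma_{N-1}(U)$, which implies both claims in (iii).
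\end{proof}

We will use property (ii) in the following two ways.

\begin{cor}\label{tests}
In the situation of Proposition~\ref{nearest}, let $W=\spn\{f_1,\dots,f_N\}$.
\begin{enumerate}[label=(\alph*)]
\item Let $a_1,\dots,a_s\in W$ be linearly independent, and let $u_1,\dots,u_s$ lie in a neutral subspace of $U$. If $\sum a_ku_k\in I^2$, then all $u_k$ lie in $I$.
\item Let $0\ne a\in W_\CC$ and $e\in U_\CC\setminus I_\CC$. If $ae\in(I^2)_\CC$, then $\langle e,\bar e\rangle>0$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Write $a_k=\sum_j c_{kj}f_j$ and apply (ii) to $g_j=\sum_kc_{kj}u_k$. Equality holds, so all $g_j$ lie in $I$. The matrix $(c_{kj})$ has independent rows, so the $u_k$ are linear combinations of the $g_j$.

(b) Write $a=\sum c_jf_j$ and $c_je=g_j+ig_j'$ with $g_j,g_j'\in U$. Both tuples satisfy the hypothesis of (ii), and some entry lies outside $I$. Hence
$$\sum|c_j|^2\,\langle e,\bar e\rangle=\sum\langle g_j,g_j\rangle+\sum\langle g'_j,g'_j\rangle>0.\qedhere$$
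\end{proof}

The vector that will contradict (b) comes from a standard fact about indefinite inner products.

\begin{lem}\label{eig}
Let $A$ be a real vector space with a nondegenerate symmetric form that is not positive definite. Any commuting family of operators on $A$ that are symmetric for this form has a common eigenvector $e\in A_\CC$ with $\langle e,\bar e\rangle\le0$.
\end{lem}

\begin{proof}
The operators are self-adjoint for the Hermitian form $\langle a,\bar a'\rangle$ on $A_\CC$. Take a common eigenvector $e$. If $\langle e,\bar e\rangle>0$, its Hermitian orthogonal complement is invariant and nondegenerate, and it still contains a negative vector. Repeat the argument in that complement. The dimension drops each time, so the process ends with the required vector.
\end{proof}

\section{Products and Determinants}\label{dets}

We begin with the one-variable theorem and the case $\dim V_1=2$ of \eqref{prod}.

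\begin{thm}[{\cite[Corollary 2.8]{HS}}]\label{onevar}
A real symmetric $\rho\times\rho$ matrix polynomial $P(x)$ that is positive semidefinite for all $x\in\RR$ equals $G(x)^TG(x)$ for some real $(\rho+1)\times\rho$ matrix polynomial $G(x)$.
\end{thm}

For $\det P\not\equiv0$ this is the square factorization of \cite{HS,GW} applied to $P\oplus\det P$. The following consequence is the scroll bound of \cite{BSSV}, written in our notation.

\begin{prop}\label{pencil}
If $V_1V_2\subset U$ and $\dim V_1=2$, then $\py(U)\le\dim U-\dim V_2+1$.
\end{prop}

\begin{proof}
Let $a,\varphi a$ be a basis of $V_1$, and put $U'=aV_2$. Multiplication by $\alpha+\beta\varphi$ is an injective map $U'_\CC\to U_\CC$ for every $(\alpha,\beta)\in\CC^2\setminus\{0\}$. The real Kronecker form of this pencil \cite[Chapter XII]{Gant} thus has only blocks of size $(e_j+1)\times e_j$ with $e_j\ge0$. This means that $U$ has a basis
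$$\varphi^ku_j,\qquad 0\le k\le e_j,\quad 1\le j\le\rho:=\dim U-\dim V_2 .$$
With $u=(u_1,\dots,u_\rho)^T$, every element of $\Sigma(U)$ has the form $u^TP(\varphi)u$, where $P(x)$ is positive semidefinite on $\RR$ and $\deg P_{jj}\le2e_j$. Factor $P=G^TG$ by Theorem~\ref{onevar}. Column $j$ of $G$ has degree at most $e_j$, so the $\rho+1$ entries of $G(\varphi)u$ lie in $U$.
\end{proof}

The next two lemmas are classical. The first is usually attributed to Hopf.

\begin{lem}\label{hopf}
For nonzero subspaces $P_1,P_2\subset F$ we have $\dim P_1P_2\ge\dim P_1+\dim P_2-1$.
\end{lem}

\begin{proof}
Since $F_\CC$ is a field, the projectivized kernel of multiplication on $(P_1\otimes P_2)_\CC$ misses the Segre variety. Its codimension therefore exceeds the dimension $\dim P_1+\dim P_2-2$ of that variety.
\end{proof}

\begin{lem}\label{maxrank}
Let $T$ have maximal rank in a real or complex linear space of matrices. Then every $S$ in that space maps the kernel of $T$ into the image of $T$.
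\end{lem}

\begin{proof}
Let $Tz_1,\dots,Tz_s$ be a basis of the image, and let $Tw=0$. If $Sw$ were outside the image, the vectors $(T+tS)z_j$ and $(T+tS)w/t=Sw$ would be independent for small $t\neq0$.
\end{proof}

For $v,w\in F^2$, or in $F_\CC^2$, write $[v,w]=v_1w_2-v_2w_1$. For subspaces $Y,Z$, let $[Y,Z]$ be the span of all $[y,z]$. These determinants satisfy the Pl\"ucker identity
\begin{equation}\label{pl}
[v,w_1][w_2,w_3]-[v,w_2][w_1,w_3]+[v,w_3][w_1,w_2]=0 .
\end{equation}
By a \textit{line} we mean a one-dimensional $F$-subspace of $F^2$, or a one-dimensional $F_\CC$-subspace of $F_\CC^2$. A subspace $Y$ lies in a line exactly when $[Y,Y]=0$.

\begin{defn}
A real subspace $V\subset F^2$ is \textit{admissible} if $\dim(V\cap M)\le\dim V-2$ for every line $M\subset F^2$.
\end{defn}

\begin{lem}\label{split}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $V_1,V_2\subset F$ have dimension at least two, then $V=V_1\oplus V_2\subset F^2$ is admissible and $[V,V]=V_1V_2$.
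\item Let $M\subset F^2$ be a line, and let $Y\subset M$ and $Z\subset F^2$ be subspaces. Then $[Y,Z]=P_1P_2$ for subspaces $P_1,P_2\subset F$ with $\dim P_1=\dim Y$ and $\dim P_2=\dim Z-\dim(Z\cap M)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Every line meets one of $V_1\oplus0$ and $0\oplus V_2$ trivially, so $V$ is admissible. The formula for $[V,V]$ is immediate. (b) Choose $0\ne y\in M$, define $P_1$ by $Y=P_1y$, and take $P_2=[y,Z]$.
\end{proof}

\begin{lem}\label{generic}
Let $Y\subset F_\CC^2$ be a complex subspace that does not lie in a line. For all $v$ in a nonempty Zariski open subset of $Y$, the map $w\mapsto[v,w]$ on $Y$ has kernel $\CC v$. In particular, $\dim[Y,Y]\ge\dim Y-1$.
\end{lem}

\begin{proof}
Take any $v$ for which $\dim[v,Y]$ is maximal. This dimension is positive. If $[v,w]=0$, then $w=\varphi v$ with $\varphi\in F_\CC$, and Lemma~\ref{maxrank} gives $\varphi[v,Y]=[w,Y]\subset[v,Y]$. Multiplication by $\varphi$ thus has an eigenvector in the field $F_\CC$, so $\varphi\in\CC$.
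\end{proof}

\section{Real Factorization with Few Rows}\label{main}

We now have what is needed to prove \eqref{det}.

\begin{thm}\label{mainthm}
Let $F\supset\RR$ be a formally real field, let $U\subset F$ be a finite-dimensional real subspace, and let $V\subset F^2$ be an admissible subspace with $[V,V]\subset U$. Then
$$\py(U)\le\dim U-\dim V+3 .$$
\end{thm}

\begin{proof}
We use induction on $\dim U$. Put $\nu=\dim V$ and $N=\dim U-\nu+3$. Lemma~\ref{generic}, applied to $V_\CC$, shows that $N\ge2$. Assume for a contradiction that $\py(U)>N$.

If a line $M$ met $V$ in dimension exactly two, then $[V\cap M,V]$ would be a product of spaces of dimensions $2$ and $\nu-2$ by Lemma~\ref{split}(b). Proposition~\ref{pencil} would give $\py(U)\le N$. Hence
\begin{equation}\label{notwo}
\dim(V\cap M)\ne2\qquad\text{for every line }M .
\end{equation}

Take $\ell$, $I$ and $W$ from Proposition~\ref{nearest} and Corollary~\ref{tests}. The form $\langle\cdot,\cdot\rangle$ descends to a nondegenerate form on $A=U/I$ that is not positive definite. We write $\equiv$ for congruence modulo $I$ or $I_\CC$. Let $b=\dim A\ge1$, and let $c\ge0$ be the codimension of $W$ in $I$. Since $\dim W=N$,
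$$\nu=b+c+3 .$$
The induction hypothesis applies to $I$, and $\py(I)\ge N=\dim I-c$. Therefore
\begin{equation}\label{ind}
\text{every admissible $V'\subset F^2$ with $[V',V']\subset I$ has }\dim V'\le c+3 .
\end{equation}

For $v\in V$, let $T_v:V\to A$ send $z$ to the class of $[v,z]$. Let $\mathcal V$ be the set of $v\in V$ for which $T_v$ has maximal rank and the map $z\mapsto[v,z]\in U$ has kernel $\RR v$. By Lemma~\ref{generic}, $\mathcal V$ is open and dense in $V$. For $v\in\mathcal V$ put
$$K=K(v)=\ker T_v=\{w\in V:[v,w]\in I\}.$$
Then $v\in K$ and $\dim K\ge c+3$, with equality exactly when $T_v$ is onto.

\medskip\noindent\textit{Step 1: $[K,K]\subset I$ for every $v\in\mathcal V$.}

Let $w,w'\in K$ and $z\in V$. Applying $\ell$ to \eqref{pl} for $v,z,w,w'$ gives $\langle[v,z],[w,w']\rangle=0$. So the image of $[K,K]$ in $A$ is orthogonal to $T_v(V)$. If $T_v$ is onto, the claim follows.

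Otherwise $\dim K\ge c+4$. By Lemma~\ref{maxrank}, the image of $[K,K]$ in $A$ is also contained in $T_v(V)$, so $[K,K]$ is neutral. The space $\{w\in K:[v,w]\in W\}$ has codimension at most $c$ in $K$. Let $K_1$ be a complement of $\RR v$ in it. Then $\dim K_1\ge3$, and $w\mapsto[v,w]$ maps $K_1$ injectively into $W$. We apply Corollary~\ref{tests}(a) to \eqref{pl} three times.
\begin{itemize}
\item Take $w_1,w_2,w_3\in K_1$ independent. This gives $[K_1,K_1]\subset I$.
\item Take $w_1,w_2\in K_1$ independent and $w_3\in K$. The last term of \eqref{pl} now lies in $I^2$, and we get $[K_1,K]\subset I$.
\item Take $0\ne w_1\in K_1$ and $w_2,w_3\in K$. The last two terms now lie in $I^2$, and we get $[K,K]\subset I$.
\end{itemize}

\noindent\textit{Step 2: $K(v)$ is admissible for some $v\in\mathcal V$.}

Suppose not. For each $v\in\mathcal V$ there is then a line $M=M(v)$ such that $K_0=K\cap M$ has codimension at most one in $K$. In particular $\dim K_0\ge c+2\ge2$. Since the kernel of $[v,\cdot\,]$ is $\RR v$, we have $v\notin M$, so $K_0$ is a hyperplane of $K$. It is the only hyperplane of $K$ with $[K_0,K_0]=0$, because two hyperplanes of $K$ intersect nontrivially and distinct lines do not. Put
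$$V_0=V\cap M=\{z\in V:[K_0,z]=0\}.$$
The subspaces $K_0\subset V_0$ are semialgebraic functions of $v$. On some nonempty open subset of $\mathcal V$ they therefore have constant dimensions and are of class $C^1$. Fix $v$ in that subset, and let $k=\dim V_0$. By \eqref{notwo} and admissibility,
$$3\le k\le\nu-2 .$$

Near $v$, choose a $C^1$ basis $y_1,\dots,y_k$ of $V_0$ whose first members form a basis of $K_0$. Let $\partial_z$ denote the derivative at $v$ in the direction $z\in V$. At the point $v$, write $y_j=\varphi_jy_1$ with $\varphi_j\in F$, and define a linear map $\psi:V\to F$ by $\psi(z)=[y_1,\partial_zy_1]$. Differentiating $[y_1,y_j]=0$ gives
\begin{equation}\label{move}
[y_1,\partial_zy_j]=\varphi_j\psi(z),\qquad j=1,\dots,k .
\end{equation}
Let $Z=\ker\psi$. We claim that $\dim Z\ge k+2$. This is clear if $\psi=0$. Otherwise, \eqref{move} shows that the product of $\psi(V)$ with the $k$-dimensional span of the $\varphi_j$ lies in $[y_1,V]$, which has dimension $\nu-k$. Lemma~\ref{hopf} gives $\dim\psi(V)\le\nu-2k+1$, so $\dim Z\ge2k-1\ge k+2$.

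We show next that $[K_0,Z]$ is neutral. Let $w\in K_0$ and $z\in Z$. Extend $w$ to a section of $K_0$ with constant coefficients in the chosen basis, and put $\dot w=\partial_zw\in V$. By \eqref{move}, $\dot w\in M$. Differentiating $[v,w]\equiv0$ gives $[w,z]\equiv[v,\dot w]$. For $w'\in K_0$ and $z'\in V$ we have $[\dot w,w']=0$, so \eqref{pl} becomes
$$[v,\dot w][w',z']=[v,w'][\dot w,z'] .$$
Since $[v,w']\in I$, applying $\ell$ yields $\langle[w,z],[w',z']\rangle=0$, as required.

The space $K_2=\{w\in K_0:[v,w]\in W\}$ has dimension at least two, and $[v,\cdot\,]$ is injective on it. For $w_1,w_2\in K_0$ and $z\in Z$, identity \eqref{pl} reads
$$[v,w_1][w_2,z]-[v,w_2][w_1,z]=0 .$$
With $w_1,w_2\in K_2$ independent, Corollary~\ref{tests}(a) gives $[K_2,Z]\subset I$. With $0\ne w_1\in K_2$ and $w_2\in K_0$, the second term then lies in $I^2$, and the same corollary gives $[K_0,Z]\subset I$.

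By Lemma~\ref{split}(b), $I$ contains a product $P_1P_2$ with $\dim P_1\ge c+2$ and $\dim P_2\ge\dim Z-k\ge2$. By Lemma~\ref{split}(a), the space $P_1\oplus P_2$ violates \eqref{ind}. This completes Step 2.

\medskip\noindent\textit{Step 3: commuting operators.}

Fix $v\in\mathcal V$ with $K$ admissible. By Step 1 and \eqref{ind}, $\dim K=c+3$. Thus $T_v$ induces an isomorphism $V/K\to A$. For $w\in K$, the map $T_w$ vanishes on $K$, so there is a unique operator $X_w$ on $A$ with
$$X_wT_v=T_w .$$
It depends linearly on $w$, and $X_v$ is the identity. Let $w,w'\in K$ and $z,z'\in V$. Applying $\ell$ to \eqref{pl} for $w,w',z,z'$ gives $\langle[w,z],[w',z']\rangle=\langle[w,z'],[w',z]\rangle$. In other words,
$$\langle X_wa,X_{w'}a'\rangle=\langle X_{w'}a,X_wa'\rangle\qquad\text{for all }a,a'\in A .$$
The case $w'=v$ shows that every $X_w$ is symmetric. The general case then shows that $X_w$ and $X_{w'}$ commute.

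By Lemma~\ref{eig}, there are $z\in V_\CC$ and a linear functional $\lambda$ on $K_\CC$ such that $e=[v,z]$ satisfies
$$e\notin I_\CC,\qquad\langle e,\bar e\rangle\le0,\qquad[w,z]\equiv\lambda(w)e\quad\text{for all }w\in K_\CC .$$
As $\lambda(v)=1$, the space $Y=\ker\lambda$ has complex dimension $c+2$. For $w,w'\in Y$, identity \eqref{pl} gives
\begin{equation}\label{cond}
e\,[w,w']=[v,w][z,w']-[v,w'][z,w]\in(I^2)_\CC .
\end{equation}

The space $Y$ does not lie in a line. Indeed, the hyperplanes $Y$ and $\overline Y$ of $K_\CC$ intersect nontrivially, so a line containing $Y$ would also contain $\overline Y$. But $Y+\overline Y$ is the complexification of a subspace of $K$ of codimension at most one, and $K$ is admissible.

Lemma~\ref{generic} now shows that $[Y,Y]\subset I_\CC$ has dimension at least $c+1$. Since $W_\CC$ has codimension $c$ in $I_\CC$, there is a nonzero $a\in[Y,Y]\cap W_\CC$. By \eqref{cond} and Corollary~\ref{tests}(b), $\langle e,\bar e\rangle>0$. This contradiction proves the theorem.
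\end{proof}

\begin{cor}\label{GLcor}
If $V_1V_2\subset U\subset F$ and $\dim V_1,\dim V_2\ge2$, then
$$\py(U)\le\dim U-\dim V_1-\dim V_2+3 .$$
For each choice of $\dim V_1,\dim V_2\ge2$ there is an example with equality.
\end{cor}

\begin{proof}
Combine Theorem~\ref{mainthm} with Lemma~\ref{split}(a). For equality, let $V_1$ and $V_2$ be the polynomials in one variable of degree less than $m$ and $k$, and let $U=V_1V_2$. The bound equals $2$, and $1+x^2$ is not a square.
\end{proof}

For matrix polynomials this takes the following form.

\begin{cor}\label{matrix}
Let $n,d,r\ge1$ with $(n,d)\ne(1,1)$. Let $Q$ be a real symmetric $n\times n$ matrix polynomial of degree at most $2d$ in $x_1,\dots,x_r$. If $Q=G^TG$ for some real matrix polynomial $G$, then $G$ can be chosen of degree at most $d$ and with
\begin{equation}\label{rows}
n\binom{d+r-1}{r-1}-r+2
\end{equation}
rows.
\end{cor}

\begin{proof}
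Let $t=(t_1,\dots,t_n)^T$ be new variables and $F=\RR(x,t)$. Let $U_d$ be the space of linear forms in $t$ whose coefficients are polynomials of degree at most $d$ in $x$. Any factor $G$ has degree at most $d$, as one sees on the diagonal of $Q$. So factorizations with $N$ rows are the same as representations of $t^TQt$ by $N$ squares from $U_d$. Apply Corollary~\ref{GLcor} with $U=U_d$, $V_1=\spn\{1,x_1,\dots,x_r\}$ and $V_2=U_{d-1}$. Here $\dim U_d=n\binom{d+r}{r}$, and $\dim U_{d-1}\ge2$ because $(n,d)\ne(1,1)$.
\end{proof}

Taking $n=1$ and homogenizing, we obtain
\begin{equation}\label{forms}
p(k,2d)\le\binom{d+k-2}{k-2}-k+3\qquad(k\ge2,\ d\ge2).
\end{equation}
This recovers $p(3,2d)\le d+1$ \cite{Zhu}, $p(4,4)\le5$ \cite{Sch} and $p(5,4)\le8$ \cite[Remark 2.3]{BDS}. The table compares further cases with the better of the bounds in \cite[Remark 3.11]{Sch} and \cite[Theorem 2.1]{BSSV}.
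\begin{center}
\begin{tabular}{l|ccccccc}
$(k,2d)$ & $(4,6)$ & $(4,8)$ & $(4,10)$ & $(4,12)$ & $(4,14)$ & $(5,6)$ & $(6,4)$\\ \hline
earlier bound & 11 & 16 & 22 & 29 & 36 & 19 & 15\\
bound \eqref{forms} & 9 & 14 & 20 & 27 & 35 & 18 & 12
\end{tabular}
\end{center}
In the same way, for $m,k\ge2$, a sum of squares of bilinear forms on $\RR^m\times\RR^k$ is a sum of $mk-m-k+3$ such squares.

We also record the geometric version. For a real line bundle $L$ on a real variety $X$, let $\py(X,L)$ be the number of squares needed for all sums of squares of real sections of $L$.

\begin{cor}\label{geom}
Let $X$ be an irreducible real projective variety whose real points are Zariski dense, and let $L$ be a real line bundle on $X$.
\begin{enumerate}[label=(\alph*)]
\item If $L=L_1\otimes L_2$ for real line bundles with $h^0(L_j)=r_j+1\ge2$, then $\py(X,L)\le h^0(L)-(r_1+r_2-1)$.
\item Let $L=\det E$ for a real vector bundle $E$ of rank two, and suppose every rank one subsheaf $E'\subset E$ has $h^0(E')\le h^0(E)-2$. Then $\py(X,L)\le h^0(L)-h^0(E)+3$.
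\end{enumerate}
\end{cor}

\begin{proof}
The function field $F=\RR(X)$ is formally real. A trivialization of $E$ at the generic point identifies $H^0(E)$ with an admissible subspace $V\subset F^2$, and $H^0(L)$ with a subspace $U\subset F$ containing $[V,V]$. This gives (b), and (a) is the case $E=L_1\oplus L_2$.
\end{proof}

Under the hypothesis of (a), the theorem of Green and Lazarsfeld \cite{GL} asserts that the Koszul cohomology group $K_{r_1+r_2-1,1}(X,L)$ is nonzero. For the canonical bundle of a smooth curve, (a) bounds the Pythagoras number by the Clifford index of $L_1$ plus two. The gonality bound in \cite[Corollary 2.9]{BSSV} is the case $r_1=1$.

\section{Cases of Equality}\label{sharp}

For lower bounds we follow the method of \cite[Section 3]{Sch}, which is to find sums of squares with only one Gram matrix. A \textit{relation} of $U$ is an element of the kernel of multiplication $\operatorname{Sym}^2U\to U^2$. We view it as a quadratic form on the dual space $U^*$.

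\begin{defn}
A subspace $W\subset U$ is a \textit{face} of $U$ if every representation of an element of $\Sigma(W)$ by squares from $U$ uses only elements of $W$.
\end{defn}

A face of a face is a face. If $\ell$ is a linear functional on $U^2$ that is nonnegative on squares, then $\{u:\ell(u^2)=0\}$ is a face. In particular, vanishing at prescribed real points defines a face.

\begin{lem}\label{face}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If a face $W$ of $U$ has no nonzero relation, then $\py(U)\ge\dim W$.
\item Suppose the members of a basis of the relations of $U$ vanish at some $0\ne\lambda\in U^*$ and have linearly independent gradients there. Then $\ker\lambda$ is a face with no nonzero relation.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The sum of the squares of a basis of $W$ has the identity as its only Gram matrix. (b) The functional $\ell(uu')=\lambda(u)\lambda(u')$ is well defined and nonnegative on squares, so $\ker\lambda$ is a face. A relation lies in $\operatorname{Sym}^2\ker\lambda$ exactly when its gradient vanishes at $\lambda$.
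\end{proof}

\begin{prop}
For $r=1$ and $r=2$, and all $n,d\ge1$ with $(n,d)\ne(1,1)$, the row count \eqref{rows} cannot be lowered.
\end{prop}

\begin{proof}
For $r=1$ the count is $n+1$, and $(1+x^2)\oplus I_{n-1}$ does not have a square determinant.

For $r=2$ the count is $n(d+1)$. We homogenize, so that $U$ consists of the sums $\sum g_it_i$ with $g_i$ a ternary form of degree $d$. Choose real linear forms $l_{ij}$, $1\le i\le n$, $0\le j\le d$, any three of which are independent, and put $p_i=\prod_jl_{ij}$. Let $W$ be the face on which each $g_i$ vanishes at the points $l_{ij}=l_{ik}=0$, $j\ne k$. On the projective line $l_{ij}=0$, such a $g_i$ has the same $d$ zeros as $p_i/l_{ij}$, so it agrees there with a multiple $c_jp_i/l_{ij}$. Then $g_i-\sum_jc_jp_i/l_{ij}$ vanishes on $d+1$ projective lines and is zero. Hence the $n(d+1)$ elements $t_ip_i/l_{ij}$ form a basis of $W$.

A nonzero relation of $W$ would give, from the coefficient of some $t_it_{i'}$, a linear dependence among the functions $1/(ll')$. Here $\{l,l'\}$ runs over unordered pairs of our linear forms, with $l=l'$ allowed. Multiplying by $l^2$ and setting $l=0$ shows that $1/l^2$ does not occur. For $l\ne l'$, multiplying by $ll'$ and setting $l=l'=0$ then shows that $1/(ll')$ does not occur either. So Lemma~\ref{face}(a) applies.
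\end{proof}

\subsection{Examples}

The first two examples give equality in \eqref{prod} with both factors of dimension greater than three. The third gives equality in \eqref{det} for a space that does not split.

\begin{example}
We show that $p(5,4)=8$, which decides between the two values left open in \cite[Remark 2.3]{BDS}. We use a Cayley--Bacharach functional of the kind studied in \cite{Ble}. Consider the eight points $s=(\pm1,\pm1,\pm1,1)$, let $\epsilon_s$ be the product of the coordinates of $s$, and single out one point $s_0$. The values of quadratic forms $q$ at these points are constrained only by $\sum\epsilon_sq(s)=0$. By the Cauchy--Schwarz inequality,
$$\ell(f)=\sum_{s\ne s_0}f(s)-\tfrac17f(s_0)$$
is nonnegative on squares, and $\ell(q^2)=0$ exactly when $\epsilon_sq(s)$ is the same for all $s\ne s_0$. The resulting face $W_0$ is spanned by $x_j^2-x_4^2$, $j=1,2,3$, and a fourth quadric that is nonzero at all eight points. These four quadrics have no common complex projective zero, so they form a regular sequence. They are thus algebraically independent and have no syzygy with linear coefficients.

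In five variables, require vanishing at $(0,0,0,0,1)$ and that the restriction to $x_5=0$ lie in $W_0$. This defines the eight-dimensional face
$$W_0\oplus x_5\spn\{x_1,\dots,x_4\}.$$
Comparing powers of $x_5$ shows that it has no nonzero relation. Hence $p(5,4)\ge8$, and \eqref{forms} gives equality.
\end{example}

\begin{example}
For bilinear forms on $\RR^4\times\RR^4$ our bound is $11$. We check that it is attained, without claiming priority for this particular format (see \cite{Biq,Biq5}). The monomials $t_{ij}=x_iy_j$ with $i\ne j$ span a face of dimension $12$. Its relations are spanned by the six binomials $t_{ij}t_{kl}-t_{il}t_{kj}$ with $\{i,j,k,l\}=\{1,2,3,4\}$. Put $\lambda(t_{1j})=\lambda(t_{j1})=0$ and $\lambda(t_{23})=-1$, and let $\lambda$ be $1$ on the other five monomials. The binomials vanish at $\lambda$, and up to sign their gradients are
$$t_{13}+t_{14},\quad t_{12}-t_{14},\quad t_{12}-t_{13},\quad t_{31}-t_{41},\quad t_{21}+t_{41},\quad t_{21}-t_{31}.$$
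These are independent, so Lemma~\ref{face} gives the lower bound $11$.
\end{example}

\begin{example}
Let $V$ be spanned by six vectors $v_j=(x_j,y_j)$ with indeterminate entries. Then $U=[V,V]$ is the $15$-dimensional space of linear forms on the Grassmannian of planes in $\RR^6$. Independent vectors of $V$ have nonzero determinant, so $V$ is admissible and $\py(U)\le12$. Omitting $[v_1,v_2]$, $[v_3,v_4]$ and $[v_5,v_6]$ from the basis of $U$ leaves a face of dimension $12$. The relations of $U$ are spanned by the fifteen Pl\"ucker quadrics. No two of them share a monomial, and each involves an omitted element. The face thus has no nonzero relation, and $\py(U)=12$.
\end{example}

\subsection{Limitations}

In view of Corollary~\ref{geom}, one might hope that $K_{p,1}\ne0$ always saves $p$ squares. This already fails for $p=2$.

\begin{example}\label{syz}
Let $F$ be the function field of the rational variety of pairs $(x,S)$, where $0\ne x\in\RR^6$ and $S$ is a skew-symmetric matrix with $Sx=0$. Let $U$ be spanned by the $21$ coordinates. The relations are spanned by bihomogeneous ones. None involves $x$ alone, and none involves $S$ alone, since every $S$ of rank at most four occurs. A bilinear relation is a linear map $B:\RR^6\to\Lambda^2\RR^6$ with $x\wedge B(x)=0$. By exactness of the Koszul complex, $B(x)=x\wedge y$ for a constant $y$. So the six entries of $Sx$ form a basis of the relations.

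They have the linear syzygy $x^T(Sx)=0$, and so $K_{2,1}\ne0$. However, they vanish with independent gradients at $(0,J)$ for any invertible skew-symmetric $J$. By Lemma~\ref{face}, $\py(U)\ge\dim U-1$.
\end{example}

The bound \eqref{forms} is not always the best available. For fixed $k\ge4$ and large $d$, the dimension count of \cite{CLR} is smaller. Finally, the proof of Theorem~\ref{mainthm} establishes existence only. Unlike the one-variable construction in \cite{GW}, it does not give an algorithm for the factor.

\end{document}
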